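# Overlap after Spline Adjustment for Spatial Confounding: The Critical Spline Ratio Is One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent study of redlining and air pollution adjusts for an unmeasured spatial confounder with region-averaged B-splines, using 60 basis functions per 100 regions. We ask how many regions can still be compared with the other treatment group after such an adjustment. A region has overlap if it can receive positive weight in a contrast of treated and control averages that balances every spline. No other region can influence a monotone estimator that removes the spline confounder. For independently sampled regions, we prove that the critical ratio of basis functions to regions is one half as the spline order $k$ grows. Above one half, the expected fraction of regions with overlap is exponentially small in $k^2$ for every assignment mechanism. Below it, randomization gives almost complete overlap. For each fixed order, including bicubic, the overlap fraction under randomization converges to a continuous function of the ratio, so the jump known for Gaussian designs does not occur. The jump is rounded by exactly the order $\exp\{-\Theta(k^{4/3})\}$. In a model city of average size with bicubic splines and ratio 60%, the probability that no region has overlap exceeds 3/4, whatever the assignment mechanism.

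## 1 Introduction

### 1.1 Redlining and the spline ratio

Zhou, Yang and Reich (2025) estimate the effect of the redlining grades of the 1930s on air pollution in 2010. In a city with $N$ regions, they represent a spatial confounder by $L=\lfloor rN\rfloor$ B-splines averaged over the regions. They choose the *spline ratio* $r$ by the predictive fit of the outcome model, highlight $r=60\%$, and report that overlap and positivity hold.

Positivity is a statement about a population. When $L$ is proportional to $N$, it need not produce comparable regions in the sample. A spline may reproduce the treatment map exactly even when treatment was assigned by coin flips. This leads to our question: at spline ratio $r$, what fraction of the regions retains overlap?

### 1.2 Spatial Causal Inference and Overlap

Gilbert et al. (2021) stress that spatial adjustment needs variation in treatment that location does not explain. Woodward et al. (2025) express spatial regressions as weighting estimators that approximately balance spatial basis functions. Li et al. (2018) obtain nonnegative, exactly balancing weights from a logistic propensity model. That construction needs the maximum likelihood estimate, which exists only if the groups cannot be separated (Albert and Anderson, 1984).

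Separation is well understood for covariate vectors in general position. With symmetric labels, it sets in abruptly at $L/N=1/2$ (Wendel, 1962; Cover, 1965). Candès and Sur (2020) locate the transition for Gaussian covariates with a logistic signal, and Kuchelmeister (2024) gives finite-sample formulas. Wagner and Welzl (2001) show that, among absolutely continuous distributions, symmetric ones make separation least likely. Hayakawa et al. (2023) extend their bound under a weaker nondegeneracy condition. In general position, either every unit has overlap or none does.

B-splines have local support, so their design matrices are far from general position. One part of a city can be separated while another is not. The results above do not determine the size of either part, and we know of none that does.

### 1.3 Contributions and structure of the paper

We bound overlap in finite samples for any assignment mechanism and show that one half is the critical ratio. Under randomization, we identify the limiting overlap curve, prove that it is continuous, and determine how far it is from a step. The proofs use the Wagner–Welzl inequality, the rounding argument of Aizenman and Wehr (1990) for the random field Ising model, and the matching theorem of Leighton and Shor (1989).

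Section 2 describes the design that motivates the problem. Sections 3 and 4 give the definitions and theorems, and Section 5 covers computation. Section 6 treats a city of average size, and Section 7 concludes. Proofs of the theorems are in the appendices.

## 2 Data description

The redlining study has 4,079 regions in 69 cities, or about 59 per city. Each city has its own two-dimensional cubic spline basis on a bounding rectangle. Ratios from 0% to 80% are compared.

We model that basis as a tensor product with equally spaced knots. The treatment is binary and may be any split of the four grades into two groups. Overlap depends only on geometry and treatment, so we use no outcome data.

## 3 Statistical methods

Consider one city, a square of $n\times n$ unit knot cells. Index the tensor-product B-splines of order $k\ge2$ by $\mathbb Z^2$, so that those not vanishing on cell $c$ have indices in the block $c+K$, where $K=\{0,\dots,k-1\}^2$. Bicubic splines have $k=4$. The city has $L=(n+k-1)^2$ basis functions, and $r=L/N$.

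Region $j$ has its center in an *anchor* cell $c_j$. Its *row* $b_j$ lists the averages of the basis functions over the region. The model of Zhou et al. (2025) is

$$
\begin{aligned}
Y_j&=\alpha_y+\theta A_j+\alpha_{yu}^\top U_j+\alpha_{yz}Z_j+\epsilon_{y,j},\\
A_j&=I(\alpha_a+\alpha_{au}^\top U_j+\alpha_{az}Z_j+\epsilon_{a,j}>0),\qquad Z_j=b_j^\top\lambda ,
\end{aligned}\tag{1}
$$

together with proxies for the non-spatial confounder $U_j$.

Put $s_j=2A_j-1$ and $x_j=s_jb_j$. *Balancing weights* are numbers $w_j\ge0$ with $\sum_j w_jx_j=0$. B-splines sum to one, so such weights give the two groups the same total weight and the same weighted mean of every spline. The *overlap set* is

$$
O=\{j:\ w_j>0\text{ for some balancing weights}\}=\{j:\ -x_j\in\operatorname{cone}(x_i:i\ne j)\}.
$$

An estimator may depend arbitrarily on treatments, proxies and geometry. Call it *spline invariant* if adding $b_j^\top\lambda$ to every $Y_j$ leaves it unchanged, for all $\lambda$. Call it *monotone* if it is nondecreasing in each treated outcome and nonincreasing in each control outcome.

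**Proposition 1.** *There is a $\lambda$ with $x_j^\top\lambda=0$ for $j\in O$ and $x_j^\top\lambda>0$ for $j\notin O$. No monotone, spline invariant estimator depends on the outcomes outside $O$. If $O\neq\emptyset$, some difference of weighted means has both properties and gives positive weight to all of $O$.*

*Proof.* For $j\notin O$, Farkas' lemma gives $\lambda^{(j)}$ with $x_i^\top\lambda^{(j)}\ge0$ for all $i$, strictly for $i=j$. Let $\lambda$ be the sum of these vectors. The balance equation forces $x_i^\top\lambda=0$ on $O$.

Let $f_j=b_j^\top\lambda$, and let $y$ and $y'$ agree on $O$. For large $M$ we have $s_j(y_j-Mf_j)\le s_jy_j'\le s_j(y_j+Mf_j)$ for all $j$. Hence
$$\hat\theta(y)=\hat\theta(y-Mf)\le\hat\theta(y')\le\hat\theta(y+Mf)=\hat\theta(y).$$
For the last claim, add balancing weights for the members of $O$ and normalize. ∎

Thus, when $O$ is empty, a deterministic rule $A_j=I(b_j^\top\lambda>0)$ reproduces the whole map. Every nonconstant spline invariant estimator must then, for some data, lower its estimate when a redlined region becomes more polluted or a control region becomes cleaner.

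## 4 Theoretical properties

All probabilities are conditional on city-level quantities such as $\lambda$. For an index set $\sigma$, write $\mathbb R^\sigma$ for the vectors supported in $\sigma$. Let $K^+=\{-1,\dots,k\}^2$.

**Assumption 1 (Independent Regions).** The triples $(c_j,b_j,A_j)$ are independent and identically distributed, and $c_j$ is uniform on the $n^2$ cells.

The law of $A_j$ given $(c_j,b_j)$ is the *assignment mechanism*. It is unrestricted, so it may be (1) with any coefficients and latent distributions.

**Assumption 2 (Local Generic Rows).** The support $\sigma_j$ of $b_j$ satisfies $c_j+K\subset\sigma_j\subset c_j+K^+$. Given $c_j$ and $\sigma_j$, the row lies in any fixed proper subspace of $\mathbb R^{\sigma_j}$ with probability zero.

Assumption 2 holds for evaluation at a point with a density, because the $k^2$ B-splines on a cell are linearly independent polynomials. It also holds for averages over an axis-parallel rectangle whose sides are shorter than one and whose four coordinates have a joint density.

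To check the latter, fix the cells containing the corners. The integral of a spline $f$ over the rectangle is then a polynomial in the coordinates. Its mixed derivative at a corner is $\pm f$ there. If the integral vanishes with positive probability, $f$ therefore vanishes on every cell that the rectangle meets.

**Assumption 3 (Stationary Geometry).** The row $b_j$, shifted by $-c_j$, has a law $\nu$ that does not depend on $c_j$, $n$ or $N$.

Under Assumption 3, regions at the edge may protrude from the square and involve $O(n)$ further basis functions.

**Assumption 4 (Randomization).** The treatments are fair coins, independent of the geometry.

The first two theorems hold for every mechanism. For a set $T$ of cells, let $O_T$ be the overlap set computed from the regions anchored in $T$ alone. The rank of a set of regions is the rank of its rows.

**Theorem 1.** *Under Assumptions 1 and 2, for every $T$ and $m\ge1$,*
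$$P(\operatorname{rank}O\ge m)\le P\{\mathrm{Bin}(N-1,\tfrac12)\ge m\},$$
$$P(\operatorname{rank}O_T\ge m)\le P\{\mathrm{Bin}(N,\tfrac{|T|}{2n^2})\ge m\}.$$
*Moreover, if $T$ is the set of anchors of $O$, then almost surely $O=O_T$ and $\operatorname{rank}O\ge|T+K|$.*

By itself, the first bound excludes only about $L-N/2$ regions from $O$ in a design of full rank. Locality excludes nearly all of them. Put
$$\psi(r)=\log(2r)-1+\frac1{2r},\qquad \eta_k=\frac{9(2k\log k+\log81)}{k^2}.$$
Then $\psi(r)>0$ for $r>1/2$, and $\eta_k\to0$.

**Theorem 2.** *Under Assumptions 1 and 2, suppose $1/2<r\le1$ and $\gamma=\psi(r)-\eta_k>0$. For every city size and every assignment mechanism,*
$$\frac{E|O|}{N}\le\left(\frac{2e^{-\gamma k^2}}{1-e^{-\gamma}}\right)^{1/2}.$$

For the limit theory, place on each cell of $\mathbb Z^2$ an independent Poisson number of regions with mean $t$, with rows drawn from $\nu$. Call this process $\Pi_t$. For an independent row $b$ anchored at the origin, define
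$$h(t)=P(b\in\operatorname{span}\Pi_t),$$
where the span consists of finite linear combinations.

**Theorem 3.** *Fix $k\ge2$ and suppose Assumptions 1–3 hold. The function $h$ is continuous and nondecreasing on $(0,\infty)$, takes values in $(0,1)$, and satisfies $\int_0^\infty(1-h)=1$. Let $n\to\infty$ with $L/N\to r\in(0,\infty)$.*

*(a) Under Assumption 4, $|O|/N\to h\{1/(2r)\}$ in probability.*

*(b) For any mechanisms with $\delta\le P(A_j=1\mid c_j,b_j)\le1-\delta$, where $\delta>0$,*
$$h(\delta/r)\le\liminf E|O|/N\le\limsup E|O|/N\le h\{(1-\delta)/r\}.$$

So a randomized study with bicubic splines has no jump at any ratio. At every $r>0$ it has positive fractions of regions with and without overlap. In particular, the logistic maximum likelihood estimate fails to exist with probability tending to one.

The integral identity shows that the curve departs from Cover's step by the same area on both sides:
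$$\omega=\int_0^1h(t)\,dt=\int_1^\infty\{1-h(t)\}\,dt .$$
Since $h$ is monotone, for $r\neq1/2$,
$$\left|h\{1/(2r)\}-I(r<1/2)\right|\le\frac{2r\,\omega}{|2r-1|}.\tag{2}$$

**Theorem 4.** *There are absolute constants $\kappa_1,\kappa_2,k_0>0$ such that, for all $k\ge k_0$ and all $\nu$ satisfying Assumption 2,*
$$\exp(-\kappa_2k^{4/3})\le\omega\le\exp(-\kappa_1k^{4/3}).$$

Theorems 2–4 and (2) identify the critical ratio.

**Corollary 1.** *Under Assumptions 1–3, let $n\to\infty$ with $L/N\to r$, and then let $k\to\infty$. The supremum of $E|O|/N$ over all assignment mechanisms tends to $1$ if $0<r<1/2$ and to $0$ if $1/2<r<1$. Randomization attains the first limit.*

The link to statistical physics runs through matchings. Under randomization, overlap reduces to a question about the rank of a random half of the rows. That rank is the size of a maximum matching between regions and basis functions.

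For point evaluations, Hall's theorem gives the number of unmatched regions as the maximum, over sets $T$ of cells, of the number of regions in $T$ minus $|T+K|$. This is a random volume term minus a boundary cost, as in the random field Ising model. Ding and Wirth (2023) found the exponent $4/3$ in that model's correlation length and related it to the Leighton–Shor theorem.

## 5 Computational details

The overlap set of an observed map is found by one linear program:
$$\text{maximize }\sum_ju_j\quad\text{subject to}\quad0\le u_j\le1,\quad u_j\le w_j,\quad\sum_jw_jx_j=0 .$$
Balancing weights can be added and rescaled, so the optimal $u$ is the indicator of $O$. Rusch et al. (2026) describe software for such separation diagnostics. The program can be run at each candidate ratio before outcomes are examined.

Appendix C gives upper and lower bounds for $h$ from finite squares and proves that they meet in the limit. Both can be evaluated by bipartite matching.

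## 6 Redlining policy analysis

We apply the finite-sample results to a model city with $N=60$ regions and bicubic splines, under Assumptions 1 and 2. The figures are evaluated binomial bounds, not simulations.

**Ratio 60%.** Here $n=3$ and $L=36$. Let $T$ be the set of anchors of a nonempty $O$, with an $a\times a'$ bounding box. Then
$$|T+K|\ge(a+3)(a'+3)-(aa'-|T|),$$
unless $T$ consists of two opposite corners of the city, in which case $|T+K|=28$.

To see this, consider a basis function of the box that misses $T$. Since $T$ meets all four sides, this function covers a rectangle of cells at one corner of the box. Map it to the opposite cell of that rectangle, which is not in $T$. The map is injective except in the stated case.

Table 1 applies Theorem 1. Its first row uses the first inequality with $m=34$. The other rows sum the second inequality over $T$.

**Table 1.** Bounds on the probability that the anchors of $O$ form a set of a given size.

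| Number of cells in $T$ | Lower bounds on the size of $T+K$ | Probability at most |
|---|---|---|
| 7, 8 or 9 | 34 | 0.149 |
| 6 | 30 for 4 sets, 33 for 80 sets | 0.059 |
| 5 | 29 for 24 sets, 32 for 102 sets | 0.017 |
| 4 | 25 for 4 sets, 28 for 122 sets | 0.006 |
| 3, 2 or 1 | 24, 20 or 16, respectively | 0.002 |

Hence $P(O\ne\emptyset)<0.24$ for every assignment mechanism. With probability above 3/4, a spline reproduces the entire treatment map.

**Ratio 42%.** Now take $n=2$, so $L=25$. Let the regions lie inside the square and let treatment be randomized. By Lemma 3 below, the probability that a given region has overlap is at least the probability that a random half of the other 59 rows has rank 25.

By Lemma 1 and Hall's theorem, this rank is attained if the half-sample has at least 25 regions in all, one in each cell, five in each adjacent pair of cells, and nine in each triple. The four kinds of failure have probabilities at most 0.0963, 0.0016, 0.0012 and 0.0002. The expected overlap fraction is therefore at least 0.90.

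Moving from 25 to 36 basis functions thus takes a randomized study of this size from an expected overlap of at least 90% to less than 24%.

## 7 Discussion

The spline ratio limits which regions can be compared, and predictive fit of the outcome does not measure this limit. Our results suggest reporting $|O|/N$ along with any spline-adjusted estimate, and treating ratios above one half as extrapolation.

They do not show that the published redlining estimates are wrong. Under a constant effect and a correct linear model, signed weights can still estimate $\theta$. A prior that shrinks $\lambda$ also gives up spline invariance and keeps fitted propensities away from zero and one. Where $O$ is empty, however, such fitted overlap depends on the prior, because the map is also consistent with deterministic assignment.

The analysis has limitations. Regions are sampled independently, whereas real polygons are disjoint and unevenly spread. Balance is exact, and approximate balance needs separate study. The constants in Theorems 2 and 4 require large $k$, so for bicubic splines our results are Theorems 1 and 3 and the calculation in Section 6. Finally, we have proved continuity of the overlap curve only under randomization. Whether it holds for model (1) with confounding remains open.

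## Appendix A. Three lemmas

A *matching* assigns to some regions distinct indices from their supports. Balancing weights form a pointed polyhedral cone, whose extreme rays are supported on minimal linearly dependent sets of rows. Call these supports *positive circuits*. Their union is $O$.

The first statement of Lemma 1 is the argument of Edmonds (1967). For point evaluations it is the almost-everywhere Schoenberg–Whitney condition (Davydov et al., 1997).

**Lemma 1.** *Under Assumptions 1 and 2, almost surely the rank of every set of regions equals the size of its largest matching. Every minimal dependent set $C$ spans $\mathbb R^{\sigma(C)}$, where $\sigma(C)$ is the union of its supports. Consequently $\operatorname{rank}O=|\sigma(O)|$.*

*Proof.* Condition on anchors and supports. A nonzero minor has a nonzero term, and that term is a matching.

Conversely, suppose $b_1,\dots,b_m$ are matched to $l_1,\dots,l_m$. The minor on these columns equals one if each $b_i$ is replaced by the unit vector $e_{l_i}$. Restore the rows one at a time. At step $i$, the minor is a linear function of $b_i$ that is nonzero at $e_{l_i}\in\mathbb R^{\sigma_i}$. By Assumption 2 it stays nonzero almost surely.

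If $C$ is minimal dependent, Hall's theorem gives $C'\subset C$ with $|\sigma(C')|<|C'|$. Then $C'$ is dependent, so $C'=C$. Thus $|\sigma(C)|\le|C|-1=\operatorname{rank}C$. The last claim follows because $O$ is a union of such sets. ∎

We use the following theorem of Wagner and Welzl (2001). If $v_1,\dots,v_M$ are independent draws from an absolutely continuous law on $\mathbb R^m$, then
$$P\{0\in\operatorname{conv}(v_1,\dots,v_M)\}\le P\{\mathrm{Bin}(M-1,\tfrac12)\ge m\}.\tag{3}$$
The smoothing step in the next proof follows Hayakawa et al. (2023).

**Lemma 2.** *For independent draws $v_1,\dots,v_M$ from any law on a Euclidean space, the probability that $\operatorname{cone}(v_1,\dots,v_M)$ contains an $m$-dimensional subspace, $m\geq1$, is at most the right side of (3).*

*Proof.* Let $G$ be an independent standard Gaussian matrix with $m$ rows. On the event in question, $G$ almost surely maps the subspace onto $\mathbb R^m$. Then $0$ is interior to the convex hull of the $Gv_i$.

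It therefore lies in the convex hull of the $Gv_i+\varepsilon\xi_i$ for all small $\varepsilon$, where the $\xi_i$ are independent standard Gaussian vectors. Apply (3) conditionally on $G$, and then Fatou's lemma as $\varepsilon\to0$. ∎

The fair-coin case of the next lemma is a form of the deletion–restriction principle (Zaslavsky, 1975). For graphs, it is the relation between random orientations and percolation in McDiarmid (1981).

**Lemma 3.** *Fix vectors $v,b_1,\dots,b_M$. Let $p(q)=P\{v\in\operatorname{span}(b_i:i\in H)\}$, where $H$ contains each index independently with probability $q$. If the signs $s_i$ are independent with $\delta\le P(s_i=1)\le1-\delta$, then*
$$p(\delta)\le P\{v\in\operatorname{cone}(s_1b_1,\dots,s_Mb_M)\}\le p(1-\delta).$$

*Proof.* For a convex cone $D$ and a vector $b$, the set $\{a\in\mathbb R:v-ab\in D\}$ is an interval. Hence
$$I(v\in D+\mathbb R_+b)+I(v\in D-\mathbb R_+b)=I(v\in D)+I(v\in D+\mathbb Rb).$$
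So a ray with a fair sign can be replaced, without changing the probability, by a whole line that is present with probability $1/2$.

Each $s_i$ can be generated as a fair coin with probability $2\delta$ and as another coin otherwise. Replace the fair rays one at a time. Deleting the remaining rays gives the lower bound, and extending them to lines gives the upper bound. ∎

## Appendix B. Arbitrary assignment mechanisms

**Proof of Theorem 1.** The cone generated by the $x_j$ with $j\in O_T$ contains each $-x_j$. It is therefore a subspace, of dimension $\operatorname{rank}O_T$.

Given the number $M$ of regions anchored in $T$, their signed rows are independent and identically distributed, so Lemma 2 applies. Taking all cells gives the first inequality. Replacing $M-1$ by $M$ and averaging over $M\sim\mathrm{Bin}(N,|T|/n^2)$ gives the second.

If $T$ is the anchor set of $O$, then $O=O_T$ by definition, and $\sigma(O)\supset T+K$. Lemma 1 gives the rank bound. ∎

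**Proof of Theorem 2.** Let $\mathcal E_c$ be the event that some positive circuit $C$ has a region anchored at $c$. Let $S$ be the union of the blocks $c_j+K$ over $j\in C$. We bound the probability of each possible $S$ and then count the possibilities.

*A fixed set.* Fix $S$ with $|S|=a$, and let $T$ be the set of city cells $c'$ with $c'+K\subset S$. A nonempty set of $m\le n$ integers grows to at least $m+k-1\ge m(n+k-1)/n$ integers on adding $\{0,\dots,k-1\}$. Applying this to rows and then to columns gives
$$a\ge|T+K|\ge|T|L/n^2 .$$
If $S$ arises from a positive circuit, then $\operatorname{rank}O_T\ge a$ by Lemma 1. The binomial variable in Theorem 1 has mean at most $a/(2r)$. Markov's inequality, applied to $2r$ raised to that variable, bounds the probability by
$$(2r)^{-a}\exp\{(2r-1)a/(2r)\}=e^{-\psi(r)a}.$$

*Counting.* Partition $\mathbb Z^2$ into $k\times k$ tiles, and call two tiles adjacent if they share a side or a corner. A minimal dependent set cannot be split into two groups with disjoint supports. Regions with intersecting supports have blocks within sup-distance $2\le k$. So the tiles meeting $S$ form a connected set containing the tile of $c$.

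Each such tile has a whole block of $S$ within its $3\times3$ neighborhood of tiles. There are therefore at most $m=\lfloor9a/k^2\rfloor$ of them. A walk of $2m$ steps around a spanning tree, with pauses allowed, specifies them in at most $81^m$ ways.

Horizontal runs of $S$ have length at least $k$. In each row of a tile, the complement of $S$ is thus an interval, which leaves at most $k^2$ choices. The number of possible $S$ of size $a$ is at most $(81k^{2k})^m\le e^{\eta_ka}$. Since $a\ge k^2$,
$$P(\mathcal E_c)\le\sum_{a\ge k^2}e^{-\gamma a}=\frac{e^{-\gamma k^2}}{1-e^{-\gamma}}.$$

Let $N_c$ count the regions anchored at $c$. Its mean is $\mu=N/n^2\ge1$, so $EN_c^2\le2\mu^2$. Apply the Cauchy–Schwarz inequality to each term of $|O|\le\sum_cN_cI(\mathcal E_c)$ to finish. ∎

## Appendix C. Proof of Theorem 3

**Two boundary conditions.** For a square $\Lambda$ of cells, let $V_\Lambda$ be the span of the rows of $\Pi_t$ anchored in $\Lambda$. Put
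$$\partial\Lambda=(\Lambda+K^+)\cap(\Lambda^c+K^+).$$
For an independent row $b$ anchored at $c\in\Lambda$, define
$$\underline F_c^\Lambda=P(b\in V_\Lambda\mid\Pi_t),\qquad\overline F_c^\Lambda=P(b\in V_\Lambda+\mathbb R^{\partial\Lambda}\mid\Pi_t).$$

The first increases with $\Lambda$, and the second decreases. Indeed, let $\Lambda\subset\Lambda'$ and write $b=v+v'$, with $v\in V_\Lambda$ and $v'$ a combination of rows anchored outside $\Lambda$ and a vector supported in $\partial\Lambda'$. Then $v'$ is supported in $\Lambda^c+K^+$. Since $v'=b-v$, it is also supported in $\Lambda+K^+$, and hence in $\partial\Lambda$.

Let $\underline F_c\le\overline F_c$ be the limits as $\Lambda$ increases to $\mathbb Z^2$. They are translation-covariant functions of an independent, identically distributed field, so they are jointly stationary and ergodic. We have $E\underline F_0=h(t)$. Write $\bar h(t)=E\overline F_0$.

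The finite-square expectations are continuous in $t$. Hence $h$ is lower semicontinuous and $\bar h$ is upper semicontinuous. Continuity will follow from $h=\bar h$.

**The two limits agree.** This step adapts the idea of Aizenman and Wehr (1990). Let $\Lambda$ be an $n\times n$ square. Differentiating the Poisson expectations gives
$$
\begin{aligned}
\frac d{dt}E\dim V_\Lambda&=\sum_{c\in\Lambda}E(1-\underline F_c^\Lambda),\\
\frac d{dt}E\dim(V_\Lambda+\mathbb R^{\partial\Lambda})&=\sum_{c\in\Lambda}E(1-\overline F_c^\Lambda).
\end{aligned}\tag{4}
$$
The second dimension minus the first is nonnegative and equals $|\partial\Lambda|=O(n)$ at $t=0$. So $G_n=n^{-2}\sum_{c\in\Lambda}(\overline F_c^\Lambda-\underline F_c^\Lambda)\ge0$ satisfies
$$\int_0^\infty E_tG_n\,dt\le C/n,\tag{5}$$
with $C$ depending only on $k$.

Suppose $g=\bar h(t_0)-h(t_0)>0$ for some $t_0>0$. Since $G_n\ge n^{-2}\sum_{c\in\Lambda}(\overline F_c-\underline F_c)$, the mean ergodic theorem gives $P_{t_0}(G_n\le g/2)\to0$.

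The variable $G_n$ depends only on regions anchored in $\Lambda$. On $\Lambda$, the likelihood ratio of intensity $t_0+s/n$ to intensity $t_0$ has second moment $\exp(s^2/t_0)$. By Cauchy–Schwarz, $P_{t_0+s/n}(G_n\le g/2)\to0$ for every fixed $s>0$. Fatou's lemma and (5) now give
$$\infty=\int_0^\infty\frac g2\,ds\le\liminf_n\int_0^\infty E_{t_0+s/n}G_n\,ds\le C,$$
a contradiction. Thus $h$ is continuous.

**Range and integral.** Monotonicity follows by coupling the Poisson processes. With positive probability, $\Pi_t$ has enough regions with the same support as $b$ to span it, by Lemma 1. With positive probability, no support in $\Pi_t$ contains the index $0$. Hence $0<h<1$.

Most cells of a large square are far from its edge, so
$$n^{-2}\sum_{c\in\Lambda}E\underline F_c^\Lambda\to h(t).\tag{6}$$
By (4) and dominated convergence,
$$\lim_n n^{-2}E\dim V_\Lambda=\int_0^t(1-h).\tag{7}$$
This limit is at most one, because only $(n+k+1)^2$ indices are available. It is at least $1-e^{-t}$, because one region from each occupied cell $c$ can be matched to the index $c$. Letting $t\to\infty$ gives $\int_0^\infty(1-h)=1$. This identity is an analogue of the area theorem for erasure codes (Ashikhmin et al., 2004).

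**Part (a).** First give fair signs to the regions of $\Pi_u$. Let $X_c$ count the regions anchored at $c$ that belong to a finite positive circuit. Let $X_c^{(\ell)}$ count those that belong to a positive circuit anchored within distance $\ell$ of $c$. The Mecke formula, Lemma 3 with $\delta=1/2$, and Poisson thinning give
$$EX_0^{(\ell)}\uparrow EX_0=u\,h(u/2).$$

For the regions anchored in $\Lambda$, the size $|O|$ is at most $\sum_{c\in\Lambda}X_c$. It is at least the sum of $X_c^{(\ell)}$ over cells farther than $\ell$ from the edge. The ergodic theorem, followed by $\ell\to\infty$, shows that $|O|/n^2\to u\,h(u/2)$ in probability.

Now let $N$ be fixed, with $N/n^2\to1/r$. With probability tending to one, the sample can be nested between Poisson samples of intensities $1/r\pm\varepsilon$. Adding regions can only enlarge $O$. Continuity of $h$ gives (a).

**Part (b).** We have $E|O|/N=P(1\in O)$. Condition on the geometry and on $s_1$, and apply Lemma 3. The two bounds are the probabilities that $b_1$ is spanned by a $q$-thinning of the other rows, for $q=\delta$ and $q=1-\delta$. By (6), continuity and the same nesting, each converges to $h(q/r)$. ∎

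## Appendix D. Proof of Theorem 4

All distances are in the sup norm. Take $\ell^2$ independent uniform points in an $\ell\times\ell$ square of unit cells. Let $D_\ell$ be the minimum, over bijections from the points to the cell centers, of the largest distance between partners.

Leighton and Shor (1989), with the lower bound due to Shor (1986), give constants $a_0,a_1>0$ such that, for all large $\ell$,
$$P\{D_\ell>a_1(\log\ell)^{3/4}\}\le1/\ell,\qquad P\{D_\ell>a_0(\log\ell)^{3/4}\}\ge1/2 .\tag{8}$$

Take $t=1$ and $k\ge6$. Give each region an independent uniform position in its anchor cell. Represent the index $l$ by a *site* at the center of cell $l-(\lfloor k/2\rfloor,\lfloor k/2\rfloor)$. By Assumption 2, the support of a region contains every site within distance $k/4$, and contains only sites at distance less than $k$. By (7) and Lemma 1, a maximum matching in an $n\times n$ square has expected size $(1-\omega)n^2+o(n^2)$.

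**Upper bound.** Let $\ell=\lfloor\exp\{(k/4a_1)^{4/3}\}\rfloor$, and divide the city into $\ell\times\ell$ districts. A district has $M\sim\mathrm{Poisson}(\ell^2)$ regions. Add or remove independent points to obtain exactly $\ell^2$.

If $D_\ell\le k/4$, then at least $\min(M,\ell^2)$ of the original regions can be matched to sites of the district. By (8),
$$\omega\le E|M-\ell^2|/\ell^2+1/\ell\le2/\ell .$$

**Lower bound.** Let $\ell$ be the smallest multiple of $k$ with $a_0(\log\ell)^{3/4}\ge250k$. Then $\log\ell=O(k^{4/3})$. Call a district *bad* if it has exactly $\ell^2$ regions and $D_\ell>250k$. Stirling's formula and (8) give $P(\text{bad})\ge1/(6\ell)$.

We claim that, in any matching, a bad district contains an unmatched region or an unmatched site. In a maximum matching, the expected number of unmatched regions and sites in the city is $2\omega n^2+o(n^2)$. The claim therefore gives $\omega\ge1/(12\ell^3)$, as required.

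To prove the claim, suppose that all regions and sites of a district with $\ell^2$ regions are matched. We construct a bijection inside the district with all distances at most $250k$.

Delete the pairs that cross the boundary of the district. This frees equally many regions and sites inside it. Pair these arbitrarily.

Divide the district into an $m\times m$ array of $k\times k$ tiles, where $m=\ell/k$. The freed objects lie in boundary tiles. Each such tile has at most $k^2$ freed sites. It has at most $9k^2$ freed regions, because their former partners were distinct sites within distance $k$.

Move each boundary tile to an adjacent interior tile by clamping its coordinates to $\{2,\dots,m-1\}$. Label it by its clamped second coordinate if its first coordinate is $1$ or $m$, and by its clamped first coordinate otherwise. At most six boundary tiles share a label, so at most $60k^2$ freed objects do.

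Let $J_i$ be the union of row $i$ and column $i$ of the interior array. A tile with label $i$ is clamped into $J_i$. For each freed pair, with labels $i$ and $i'$, join the two clamped tiles by a simple path in the connected set $J_i\cup J_{i'}$. An interior tile belongs to at most two of the sets $J_i$, so it lies on at most $120k^2$ paths.

Cut each path into consecutive segments of 120 tiles, ignoring the remainder. Each segment contains $120k^2$ sites, and each site lies in at most $120k^2$ segments. By Hall's theorem, the segments have distinct representative sites. These sites are in interior tiles, so they still have partners in the district.

Along each path, assign the freed region to the first representative, assign the displaced region to the second, and continue in this way. Assign the last displaced region to the freed site. If the path has no full segment, match the freed pair directly. The result is a bijection with all distances at most $250k$, so the district is not bad. ∎
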